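\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spr}{spr}
\title{On the analysis of partially homogeneous random walks in the quarter plane with unbounded upward jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider irreducible partially homogeneous random walks in the quarter plane in which a coordinate that has reached its threshold decreases by at most one unit per step. Upward jumps are arbitrary. Under a mild non-degeneracy condition on the interior steps, we obtain the time-dependent distribution from one scalar Riemann boundary value problem and finite systems of linear equations, with no assumption on drifts or moments. We construct Jordan contours for every such walk, compute the index, and prove that the linear systems are non-singular. For a positive recurrent walk with exponential moments and non-zero interior drift, the same formulas give the stationary distribution directly. For the other positive recurrent walks in the class they give it as an Abel limit.

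\medskip\noindent
\textbf{Keywords:} State-dependency, Unbounded jumps, Stationary distribution, Boundary value problem, Index.
\end{abstract}

\section{Introduction}
We study Markov chains on $S=\mathbb Z_+^2$ whose jump law stops depending on a coordinate once that coordinate has reached a threshold. Given integers $N_1,N_2\ge1$, divide $S$ into a corner, two strips and an interior:
\[
\begin{array}{ll}
S_0=\{n_1<N_1,\ n_2<N_2\},&S_1=\{n_1\ge N_1,\ n_2<N_2\},\\
S_2=\{n_1<N_1,\ n_2\ge N_2\},&S_3=\{n_1\ge N_1,\ n_2\ge N_2\}.
\end{array}
\]
Let $p_{i,j}(n)$ be the probability of the jump $(i,j)$ from $n=(n_1,n_2)$. The walk is \emph{partially homogeneous} if
\begin{equation}\label{ph}
p_{i,j}(n_1,n_2)=p_{i,j}(\min\{n_1,N_1\},\min\{n_2,N_2\}).
\end{equation}
We write $p_{i,j}=p_{i,j}(N_1,N_2)$ for the interior law and $(E_x,E_y)$ for its mean.

Such walks describe pairs of queues whose parameters are controlled by the backlog. For nearest-neighbour steps, Dimitriou \cite{D18} proposed a reduction of the stationary problem to a boundary value problem and a finite linear system. Our aim is to prove a reduction of this kind for a much larger class of walks, and to show that it determines the distribution.

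\subsection{Related work}
The semi-homogeneous case $N_1=N_2=1$ is classical. Nearest-neighbour walks are treated in \cite{FI,FIM}, where the index of the boundary value problem is related to ergodicity. Cohen and Boxma \cite{CB,C92} allow unbounded upward jumps and also study the time-dependent distribution. They restrict the kernel to $|x|=|y|$, and their method needs the two projections of this set to be simple curves. Hoang, Raschel and Tarrago \cite{HRT} establish simplicity for symmetric zero-drift kernels. Hoang \cite{H} observes that it can fail without symmetry. Larger downward jumps lead to vector-valued problems \cite{FR}.

General thresholds were introduced into the analytic theory by Fayolle, King and Mitrani \cite{FKM}, for birth-death processes. Dimitriou \cite{D18} allows all eight neighbours. His main construction uses the Cohen--Boxma contours and assumes $E_x<0$, $E_y<0$ and a non-vanishing condition, with a separate treatment of $p_{-1,-1}=0$. The index is left undetermined. The equations offered there to close the linear system are in general dependent; see Remark~\ref{rem:rank}. The later version \cite{D21} closes the system with derivatives at the origin. It also discusses a model with double departures, which lies outside our class. To our knowledge, neither the value of the index nor the non-singularity of the finite system has been established for general thresholds.

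Drift criteria for the ergodicity of partially homogeneous walks are given in \cite{F89,Z}, and the zero-drift case is studied in \cite{CMW}. These works do not compute the distribution.

\subsection{Our contribution}
\paragraph{Fundamental contribution}
Our standing assumptions are (H1)--(H3) of Section~\ref{sec:model}: irreducibility and partial homogeneity, downward steps of size at most one beyond the thresholds, and a non-degeneracy condition that is automatic when $E_x,E_y<0$. We use a discount factor $t$, where $t=1$ is the stationary problem.
\begin{itemize}
\item We construct analytic Jordan contours for every such kernel when $t<1$, and also when $t=1$ under the hypotheses of the last item (Theorem~\ref{thm:kernel}). No symmetry or contour hypothesis is needed. The idea is to centre the Cohen--Boxma construction at a critical point of the kernel instead of the origin.
\item In the same cases we compute the index (Lemma~\ref{lem:index}) and give a square linear system that we prove to be non-singular (Theorem~\ref{thm:main}, the main result).
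\item We obtain the time-dependent distribution for arbitrary drift and without moment conditions. Whenever the walk is positive recurrent, the stationary distribution follows as $t\uparrow1$ (Corollary~\ref{cor:time}).
\item If the jumps have an exponential moment and $(E_x,E_y)\neq(0,0)$, the formulas apply at $t=1$ whenever the walk is positive recurrent (Theorem~\ref{thm:stat}). This includes every ergodic nearest-neighbour walk with $E_x,E_y<0$, whether or not $p_{-1,-1}=0$.
\end{itemize}
The parametrization of the contour and the passage to a Riemann problem follow \cite{CB}. Continuation along alternating branches of the kernel is the classical device of \cite{FI,FIM}. The division into four regions is that of \cite{FKM,D18}, and the strips are handled by the usual root argument for chains of M/G/1 type \cite{N}.

\paragraph{Applications}
The results cover queue-aware random access networks with correlated batch arrivals. The network in \cite{D18} has independent Bernoulli arrivals.

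\medskip
Section~\ref{sec:model} describes the model. Section~\ref{sec:analysis} derives and solves the functional equation, and Section~\ref{sec:stat} treats $t=1$. Sections~\ref{sec:appl} and~\ref{sec:ex} contain an application and an example. The longer proofs are in the appendices.

\section{Model description}\label{sec:model}
Let $(\mathbf Q_m)_{m\ge0}$ be a Markov chain on $S$ with transition matrix $P$. We assume throughout:
\begin{itemize}
\item[(H1)] $P$ is irreducible and \eqref{ph} holds for all $(i,j)\in\mathbb Z^2$.
\item[(H2)] $p_{i,j}(n)=0$ if $n_1\ge N_1$ and $i<-1$, and also if $n_2\ge N_2$ and $j<-1$.
\item[(H3)] The interior law charges a step with $i=-1$, a step with $j=-1$, and a step with $i+j<0$. These steps need not be distinct.
\end{itemize}
Thus jumps from the corner, and jumps across a strip, are unrestricted. We call the walk \emph{light-tailed} if each of its finitely many jump laws has an exponential moment.

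Put $S_*=S\setminus S_0$ and let $P_{00},P_{0*},P_{*0},P_{**}$ be the corresponding blocks of $P$. Measures are written as rows. For $0<t\le1$ let $\mathcal G_t=\sum_{m\ge0}t^mP_{**}^m$. Since $S_0$ is finite, the essential task is to compute $\sigma\mathcal G_t$ for a given source $\sigma$ on $S_*$. We therefore study the balance equations
\begin{equation}\label{bal}
\mu=\sigma+t\mu P_{**}\qquad\text{on }S_*.
\end{equation}

\section{Analysis}\label{sec:analysis}
\subsection{Generating functions and the functional equation}
We attach the following functions to the three infinite regions.
\begin{enumerate}
\item \textbf{Region $S_3$.} Put
\[
\Psi(x,y)=t\sum_{i,j}p_{i,j}x^{i+1}y^{j+1},\qquad R=xy-\Psi,\qquad \phi=\frac{\Psi}{xy},
\]
and $g(x,y)=\sum_{n\in S_3}\mu(n)x^{n_1-N_1}y^{n_2-N_2}$.
\item \textbf{Region $S_1$.} Let $\mathbf g(x)$ be the row with entries $g_k(x)=\sum_{n_1\ge N_1}\mu(n_1,k)x^{n_1-N_1}$, $0\le k<N_2$. Define a matrix $\mathbf T_1$ and a column $\mathbf U_1$, indexed by $0\le k,l<N_2$, by
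\begin{align*}
\mathbf T_1(x)_{kl}&=t\sum_i p_{i,l-k}(N_1,k)x^{i+1},\\
\mathbf U_1(x,y)_k&=t\sum_i\sum_{j\ge N_2-k}p_{i,j}(N_1,k)x^{i+1}y^{k+j-N_2+1}.
\end{align*}
With the row $\mathbf e_1=(0,\dots,0,1)$, set
\[
\mathbf M_1=x\mathbf I-\mathbf T_1,\quad d_1=\det\mathbf M_1,\quad
\mathbf K_1=\mathbf T_1+\mathbf U_1\mathbf e_1,\quad A=\det(x\mathbf I-\mathbf K_1).
\]
\item \textbf{Region $S_2$.} Interchanging the coordinates defines $\mathbf h(y)$, $\mathbf T_2(y)$, $\mathbf U_2$, $\mathbf e_2$, $\mathbf M_2$, $d_2$, $\mathbf K_2$ and $B=\det(y\mathbf I-\mathbf K_2)$. The dimension is now $N_1$.
\end{enumerate}
Let $\boldsymbol\sigma_1(x),\boldsymbol\sigma_2(y),\sigma_3(x,y)$ be obtained from $\sigma$ as $\mathbf g,\mathbf h,g$ are from $\mu$.

Let $\rho=(\rho_1,\rho_2)$ with $\rho_1,\rho_2\ge1$, and write $\spr$ for the spectral radius. We call $(t,\rho)$ \emph{admissible} if:
\begin{itemize}
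\item[(A1)] $\sum_{n'}P(n,n')\rho_1^{n_1'}\rho_2^{n_2'}<\infty$ for every $n$;
\item[(A2)] $\phi(\rho_1,\rho_2)<1$;
\item[(A3)] $\spr\mathbf K_1(\rho_1,\eta_2)<\rho_1$ and $\spr\mathbf K_2(\eta_1,\rho_2)<\rho_2$.
\end{itemize}
Here $\eta_1$ and $\eta_2$ are the least positive zeros of $R(\cdot,\rho_2)$ and $R(\rho_1,\cdot)$. They exist, with $\eta_k<\rho_k$, by (H3) and (A2).

For $t<1$ the choice $\rho=(1,1)$ is always admissible, because $\phi(1,1)=t$ and $\mathbf K_k(1,1)$ is $t$ times a stochastic matrix. For the rest of this section we fix an admissible pair.

Let $\mathcal W$ be the algebra of power series that converge absolutely at $(\rho_1,\rho_2)$, and let $\mathcal W_x,\mathcal W_y$ be its subalgebras in one variable. Let $\ell^1_\rho\subset\ell^1(S_*)$ be the space of functions summable with the weight $\rho_1^{n_1}\rho_2^{n_2}$. We take $\sigma\in\ell^1_\rho$. We shall use Wiener's lemma: the reciprocal of a nowhere vanishing, absolutely convergent Fourier series is again absolutely convergent.

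\begin{lemma}\label{lem:strip}
The function $d_1$ has $N_2$ zeros in $|x|<\rho_1$ and none on $|x|=\rho_1$. Every $F\in\mathcal W_x$ can be written uniquely as $F=d_1f+r$, with $f\in\mathcal W_x$ and $r$ a polynomial of degree less than $N_2$.

For every row $\mathbf b$ over $\mathcal W_x$ there is exactly one row $L_1\mathbf b$ over $\mathcal W_x$ such that $(L_1\mathbf b)\mathbf M_1-\mathbf b$ is constant. It equals $(\mathbf b+\mathbf c)\mathbf M_1^{-1}$, where $\mathbf c$ is the unique constant row for which this expression has no pole in $|x|<\rho_1$.

The mirror statements hold for $d_2$ and define $L_2$.
\end{lemma}
\begin{proof}
By (A3), $\spr\mathbf T_1(\rho_1)<\rho_1$. Hence $\det(x\mathbf I-\theta\mathbf T_1(x))\ne0$ for $|x|=\rho_1$ and $0\le\theta\le1$, and $d_1$ has the same winding number as $x^{N_2}$. Let $r$ be the Hermite interpolant of $F$ at the zeros of $d_1$. Then $(F-r)/d_1$ is holomorphic in the disc, and it lies in $\mathcal W_x$ by Wiener's lemma.

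Put $\mathsf Sf=(f-f(0))/x$. The row $\mathbf g\mathbf M_1-\mathbf b$ is constant if and only if $\mathbf g=\mathsf S(\mathbf g\mathbf T_1+\mathbf b)$. On the row of norms of the entries of $\mathbf g$, the map $\mathbf g\mapsto\mathsf S(\mathbf g\mathbf T_1)$ is dominated by the matrix $\mathbf T_1(\rho_1)/\rho_1$. The Neumann series therefore gives a unique solution. Finally, any pole-free $(\mathbf b+\mathbf c)\mathbf M_1^{-1}$ has entries in $\mathcal W_x$ by Wiener's lemma, so it is this solution.
\end{proof}

Our finitely many unknown constants are the $N_1+N_2-1$ coefficients of two polynomials $r_1(x),r_2(y)$ with
\begin{equation}\label{rr}
\deg r_1<N_2,\qquad \deg r_2<N_1,\qquad r_2(0)=0.
\end{equation}
Put $\mathbf g^\circ=L_1(r_1\mathbf e_1+x\boldsymbol\sigma_1)$, $\mathbf h^\circ=L_2(r_2\mathbf e_2+y\boldsymbol\sigma_2)$, and
\[
C(x,y)=xy\sigma_3+\mathbf g^\circ\mathbf U_1+\mathbf h^\circ\mathbf U_2-r_1(x)-r_2(y).
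\]
The function $C$ belongs to $\mathcal W$ and is jointly linear in $(r_1,r_2,\sigma)$.

\begin{lemma}\label{lem:fe}
A function $\mu\in\ell^1_\rho$ satisfies \eqref{bal} if and only if there are $f_1\in\mathcal W_x$, $f_2\in\mathcal W_y$ and polynomials as in \eqref{rr} such that
\begin{gather}
\mathbf g=f_1\,\mathbf e_1\adj\mathbf M_1+\mathbf g^\circ,\qquad
\mathbf h=f_2\,\mathbf e_2\adj\mathbf M_2+\mathbf h^\circ,\label{strips}\\
R(x,y)g(x,y)=C(x,y)-A(x,y)f_1(x)-B(x,y)f_2(y).\label{fun}
\end{gather}
The quadruple $(f_1,f_2,r_1,r_2)$ is determined by $\mu$ and $\sigma$.
\end{lemma}
\begin{proof}
Let $J=\Psi g+\mathbf g\mathbf U_1+\mathbf h\mathbf U_2$. Its coefficient of $x^iy^j$ is the discounted flow from $S_*$ into $(N_1-1+i,N_2-1+j)$, omitting jumps from $S_1$ that end below height $N_2$ and the mirror jumps from $S_2$.

The balance equations on $S_3$ say that $J-xy(g-\sigma_3)$ contains no monomial divisible by $xy$. Equivalently,
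\begin{equation}\label{aux}
Rg=xy\sigma_3+\mathbf g\mathbf U_1+\mathbf h\mathbf U_2-F_1(x)-F_2(y)
\end{equation}
for some $F_1\in\mathcal W_x$ and $F_2\in\mathcal W_y$. These two functions are unique up to opposite constants, and they differ from $J(x,0)$ and $J(0,y)$ by constants.

By (H2), flow from $S_2\cup S_3$ enters $S_1$ only in its top row. The balance equations on $S_1$ thus say that
$x(\mathbf g-\boldsymbol\sigma_1)-\mathbf g\mathbf T_1-J(x,0)\mathbf e_1$ is constant. This means $\mathbf g=L_1(F_1\mathbf e_1+x\boldsymbol\sigma_1)$. Likewise $\mathbf h=L_2(F_2\mathbf e_2+y\boldsymbol\sigma_2)$.

Write $F_k=d_kf_k+r_k$ by Lemma~\ref{lem:strip}, and fix the free constant by $r_2(0)=0$. Since $L_1(d_1f_1\mathbf e_1)=f_1\mathbf e_1\adj\mathbf M_1$, the strip equations become \eqref{strips}. The identity $A=d_1-\mathbf e_1(\adj\mathbf M_1)\mathbf U_1$ and its mirror image then turn \eqref{aux} into \eqref{fun}. Each step is reversible.
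\end{proof}

\subsection{Kernel analysis}
We first choose a centre for the kernel.

\begin{lemma}\label{lem:centre}
There are $a\in(0,\rho_1)$ and $b\in(0,\rho_2)$ such that
\begin{equation}\label{ab}
\phi(a,b)<1,\qquad \phi_x(a,b)<0,\qquad \phi_y(a,b)<0.
\end{equation}
The iterates of $(x,y)\mapsto(\Psi_y(x,y),\Psi_x(x,y))$ from $(0,0)$ increase to a critical point $(x_0,y_0)$ of $R$. It satisfies $R(x_0,y_0)<0$, and $x_0<a$, $y_0<b$ for every pair as in \eqref{ab}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:centre}.
\end{proof}

Introduce the centred variables and the curve
\begin{equation}\label{uv}
u=\frac{x-x_0}{a-x_0},\qquad v=\frac{y-y_0}{b-y_0},\qquad
\gamma=\{(x,y):R(x,y)=0,\ |u|=|v|\le1\}.
\end{equation}
Let $\mathcal S_1$ and $\mathcal S_2$ be the projections of $\gamma$ to the $x$- and $y$-planes. For a Jordan curve $\mathcal S$, we denote its interior by $\mathcal S^+$ and its exterior, including $\infty$, by $\mathcal S^-$.

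\begin{theorem}\label{thm:kernel}
Assume (H1)--(H3) and let $(t,\rho)$ be admissible.
\begin{enumerate}
\item The sets $\mathcal S_1\subset\{|x|<a\}$ and $\mathcal S_2\subset\{|y|<b\}$ are analytic Jordan curves surrounding $x_0$ and $y_0$. Both projections are analytic diffeomorphisms of $\gamma$. If $\gamma$ is oriented so that $\mathcal S_1$ is traversed anticlockwise, then $\mathcal S_2$ is traversed clockwise.
\item The map $\mathcal S_1\to\mathcal S_2$ extends to a continuous function $Y$ on $\Omega_1=\{|x|\le\rho_1\}\setminus\mathcal S_1^+$, with $R(x,Y(x))=0$ and $|Y|<\rho_2$. It is holomorphic near each point of $\Omega_1$ with $|x|<\rho_1$. For $|x|=\rho_1$, $Y(x)$ is the only zero of $R(x,\cdot)$ in $|y|\le\rho_2$, and it is simple. On this circle $Y$ is a Laurent series with non-negative coefficients and $Y(\rho_1)=\eta_2$. The mirror statements define $X$ on $\Omega_2$.
\item Every alternating orbit $x,Y(x),X(Y(x)),\dots$ or $y,X(y),Y(X(y)),\dots$ reaches, in a bounded number of steps, an $x$-term in $\overline{\mathcal S_1^+}$ or a $y$-term in $\overline{\mathcal S_2^+}$.
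\item The pair $(a,b)$ can be chosen so that $A$ and $B$ do not vanish on $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

We fix such a pair. Near $\mathcal S_1$ the map $Y$ is conformal, and it sends the outer side of $\mathcal S_1$ to the inner side of $\mathcal S_2$. Gluing $\overline{\mathcal S_1^+}$ to $\overline{\mathcal S_2^+}$ by $Y$ therefore gives a Riemann surface homeomorphic to the sphere. By the uniformization theorem there are an analytic Jordan curve $\mathcal L$ and conformal maps
\[
x(z):\mathcal L^+\to\mathcal S_1^+,\qquad y(z):\mathcal L^-\to\mathcal S_2^+,\qquad x(0)=x_0,\quad y(\infty)=y_0.
\]
They are analytic up to the boundary, and $(x(z),y(z))$ describes $\gamma$ as $z$ describes $\mathcal L$ anticlockwise.

\subsection{Solution of the functional equation}
On $\mathcal L$ we evaluate $A,B,C$ at $(x(z),y(z))$. Equation \eqref{fun} gives the Riemann boundary condition
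\begin{equation}\label{bvp}
f_1(x(z))=G(z)f_2(y(z))+C/A,\qquad G=-B/A,\qquad z\in\mathcal L.
\end{equation}
Let $k_1$ be the number of zeros of $A(x,Y(x))$ in $\Omega_1$, and $k_2$ the number of zeros of $B(X(y),y)$ in $\Omega_2$, counted with multiplicity.

\begin{lemma}\label{lem:index}
The numbers $k_1,k_2$ are finite, and the index of $G$ on $\mathcal L$ is
\[
\chi=k_1+k_2-N_1-N_2.
\]
\end{lemma}
\begin{proof}
On $|x|=\rho_1$ we have $|Y|\le\eta_2$, so $\mathbf K_1(x,Y(x))$ is dominated entrywise by $\mathbf K_1(\rho_1,\eta_2)$. By (A3) and the homotopy used in Lemma~\ref{lem:strip}, $A(x,Y(x))$ has no zero on this circle and has winding number $N_2$ there. It has no zero on $\mathcal S_1$ either. So $k_1$ is finite, and by the argument principle $A$ has index $N_2-k_1$ on $\gamma$. Since $\mathcal S_2$ is traversed clockwise, $B$ has index $k_2-N_1$ on $\gamma$.
\end{proof}

We now use the classical solution of the Riemann problem \cite{G}. Put
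\[
\Gamma(z)=\frac1{2\pi i}\int_{\mathcal L}\frac{\log[\zeta^{-\chi}G(\zeta)]}{\zeta-z}\,d\zeta,\qquad
\Phi(z)=\frac1{2\pi i}\int_{\mathcal L}\frac CA\,e^{-\Gamma^+(\zeta)}\frac{d\zeta}{\zeta-z},
\]
where $\Gamma^+$ is the boundary value from $\mathcal L^+$. Let $q$ be a polynomial of degree at most $\chi$, with $q=0$ if $\chi<0$, and define
\begin{equation}\label{sol}
\begin{aligned}
f_1(x(z))&=e^{\Gamma(z)}[\Phi(z)+q(z)],&&z\in\mathcal L^+,\\
f_2(y(z))&=z^{-\chi}e^{\Gamma(z)}[\Phi(z)+q(z)],&&z\in\mathcal L^-.
\end{aligned}
\end{equation}
By the Plemelj formulas these functions satisfy \eqref{bvp}. They are holomorphic except for a possible pole of $f_2$ at $y_0$. This pole is absent precisely when
\begin{equation}\label{cond1}
\int_{\mathcal L}\zeta^k\,\frac CA\,e^{-\Gamma^+(\zeta)}\,d\zeta=0,\qquad 0\le k\le-\chi-2.
\end{equation}
The list \eqref{cond1} is empty if $\chi\ge-1$.

Outside the contours we define $f_1$ and $f_2$ recursively by
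\begin{equation}\label{cont}
\begin{aligned}
f_1(x)&=\frac{C(x,Y(x))-B(x,Y(x))f_2(Y(x))}{A(x,Y(x))},&&x\in\Omega_1,\\
f_2(y)&=\frac{C(X(y),y)-A(X(y),y)f_1(X(y))}{B(X(y),y)},&&y\in\Omega_2.
\end{aligned}
\end{equation}
The data of \eqref{bvp} are analytic on $\mathcal L$. Hence the functions \eqref{sol} extend across the contours, and \eqref{cont} holds near the contours by the identity theorem. The recursion terminates by Theorem~\ref{thm:kernel}(3). Induction on the number of steps shows that it continues $f_1$ and $f_2$ meromorphically to $|x|<\rho_1$ and $|y|<\rho_2$, linearly in $(r_1,r_2,q,\sigma)$.

For every zero $\xi\in\Omega_1$ of $A(x,Y(x))$, and every zero $\xi'\in\Omega_2$ of $B(X(y),y)$, of orders $o(\xi)$ and $o(\xi')$, we impose
\begin{equation}\label{cond2}
\begin{aligned}
\operatorname*{Res}_{x=\xi}\,(x-\xi)^kf_1(x)&=0,&&0\le k<o(\xi),\\
\operatorname*{Res}_{y=\xi'}\,(y-\xi')^kf_2(y)&=0,&&0\le k<o(\xi').
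\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), let $(t,\rho)$ be admissible, and let $\sigma\in\ell^1_\rho$. Equations \eqref{cond1} and \eqref{cond2} form a square linear system of order
\[
\max\{N_1+N_2-1,\ k_1+k_2\}
\]
in the coefficients of $r_1,r_2,q$. Its matrix does not depend on $\sigma$ and is non-singular. For its solution, formulas \eqref{sol}, \eqref{cont}, \eqref{strips} and \eqref{fun} give the generating functions of $\mu=\sigma\mathcal G_t$, and $\mu\in\ell^1_\rho$.
\end{theorem}
\begin{proof}
\emph{Step 1: the system is square.} There are $N_1+N_2-1+(\chi+1)^+$ unknowns and $k_1+k_2+(-\chi-1)^+$ equations. By Lemma~\ref{lem:index}, both numbers equal the stated order. The matrix is independent of $\sigma$ by joint linearity.

\emph{Step 2: a solution of the system yields a solution of \eqref{bal} in $\ell^1_\rho$.} By \eqref{cond1}, $f_k$ has no pole in $\overline{\mathcal S_k^+}$. Suppose that there is a pole elsewhere, and choose one with the shortest orbit, say a pole $\xi$ of $f_1$. Then $f_2$ is regular at $Y(\xi)$. By \eqref{cont}, $\xi$ is a zero of $A(x,Y(x))$ and the pole has order at most $o(\xi)$. This contradicts \eqref{cond2}. So $f_1$ and $f_2$ are holomorphic in the open discs.

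Formula \eqref{cont} extends $f_1$ continuously to $|x|=\rho_1$. On this circle $Y$ is an absolutely convergent Fourier series of norm $\eta_2<\rho_2$. Substituting it into $A,B,C$ and $f_2$ gives absolutely convergent Fourier series, and $A(x,Y(x))\ne0$. Wiener's lemma gives $f_1\in\mathcal W_x$. Similarly $f_2\in\mathcal W_y$.

By (A2), $1/R=(xy)^{-1}\sum_{m\ge0}\phi^m$ is an absolutely convergent Laurent series on the torus $|x|=\rho_1$, $|y|=\rho_2$. The same is then true of
\[
g=(C-Af_1-Bf_2)/R.
\]
For fixed $x$ with $|x|=\rho_1$, the denominator has the single simple zero $Y(x)$ in $|y|\le\rho_2$, and the numerator vanishes there by \eqref{cont}. Thus $g$ contains no negative power of $y$. By symmetry it contains no negative power of $x$, so $g\in\mathcal W$. Define $\mathbf g,\mathbf h$ by \eqref{strips}. Lemma~\ref{lem:fe} now gives a solution $\mu\in\ell^1_\rho$ of \eqref{bal}.

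\emph{Step 3: the matrix is non-singular.} First, $\mu=t\mu P_{**}$ has no non-zero solution in $\ell^1(S_*)$. Indeed, such a solution satisfies $|\mu|\le|\mu|P_{**}$. Summation shows that equality holds and that no mass passes to $S_0$. The support of $\mu$ is then a closed set disjoint from $S_0$, contrary to irreducibility.

Now let $(r_1,r_2,q)$ solve the system with $\sigma=0$. The function $\mu$ of Step~2 must vanish. The uniqueness in Lemma~\ref{lem:fe} gives $r_1=r_2=0$ and $f_1=f_2=0$. Then $C=0$ and $\Phi=0$, and \eqref{sol} gives $q=0$. The square matrix thus has trivial kernel.

\emph{Step 4: identification.} By linearity we may take $\sigma\ge0$. Steps 2 and 3 provide a solution $\mu\in\ell^1_\rho$ of \eqref{bal}, and
\[
\sum_{m<M}\sigma(tP_{**})^m=\mu-\mu(tP_{**})^M.
\]
These sums have $\ell^1$-norm at most $2\|\mu\|_1$. Hence $\sigma\mathcal G_t$ is summable. It solves \eqref{bal}, so it equals $\mu$ by the first part of Step~3.
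\end{proof}

It remains to put back the corner. Define the matrix of order $N_1N_2$
\begin{equation}\label{Pi}
\Pi_t=tP_{00}+t^2P_{0*}\mathcal G_tP_{*0}.
\end{equation}
By (A1), Theorem~\ref{thm:main} applies with $\sigma$ equal to any row of $P_{0*}$. By (H2), $\mu P_{*0}$ involves only the values $\mathbf g(0)$, $\mathbf h(0)$ and $g(0,0)$.

\begin{corollary}\label{cor:time}
Assume (H1)--(H3). Let $\nu=(\nu_0,\nu_*)$ be any initial law, let $0<t<1$, and put $\mu^{(t)}=\sum_{m\ge0}t^m\nu P^m$. Then
\[
\mu_0^{(t)}=(\nu_0+t\nu_*\mathcal G_tP_{*0})(\mathbf I-\Pi_t)^{-1},\qquad
\mu_*^{(t)}=(\nu_*+t\mu_0^{(t)}P_{0*})\mathcal G_t,
\]
where each application of $\mathcal G_t$ is given by Theorem~\ref{thm:main} with $\rho=(1,1)$. If the walk is positive recurrent, its stationary distribution is $\pi=\lim_{t\uparrow1}(1-t)\mu^{(t)}$.
\end{corollary}
\begin{proof}
Write $\mu^{(t)}=\nu+t\mu^{(t)}P$ in blocks and eliminate $\mu_*^{(t)}$. The matrix $\Pi_t$ records the discounted first return to $S_0$, so its row sums are at most $t$ and $\mathbf I-\Pi_t$ is invertible. The last claim holds because $\nu P^m\to\pi$ in the Ces\`aro sense, and hence in the Abel sense.
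\end{proof}

\begin{remark}\label{rem:rank}
Section 3.3 of \cite{D18} obtains $N_1+N_2$ closing equations by evaluating the strip recursions at the origin. Put $\delta_k=g_k(0)-\pi(N_1,k)$ and $\delta_{-1}=0$, where $g_k$ is computed from $g_0$ by that recursion. At $x=0$ the recursion reads
\[
p_{-1,1}(N_1,k-1)\delta_{k-1}+p_{-1,0}(N_1,k)\delta_k+p_{-1,-1}(N_1,k+1)\delta_{k+1}=0.
\]
When the South-West probabilities are positive, $\delta_0=0$ already forces every $\delta_k=0$. Those $N_1+N_2$ equations then have rank at most two. This is why we use \eqref{cond1} and \eqref{cond2} instead.
\end{remark}

\section{The case $t=1$}\label{sec:stat}
Let $t=1$ and let the walk be light-tailed. The matrix $\mathbf K_1(1,1)$ is stochastic. For each of its closed classes, with stationary vector $\psi$, put
\[
M_x=\sum_k\psi_k\sum_{i,j}i\,p_{i,j}(N_1,k),\qquad
M_y=\sum_k\psi_k\sum_{i,j}(k+j-N_2+1)^+p_{i,j}(N_1,k).
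\]
Consider the following condition, and let (D2) be its mirror image for $S_2$.
\begin{itemize}
\item[(D1)] There is a real $\lambda$ such that $E_x+\lambda E_y<0$ and $M_x+\lambda M_y<0$ for every closed class.
\end{itemize}
If $E_y<0$, (D1) says that $M_x-M_yE_x/E_y<0$ for every closed class. This is the familiar negative drift condition along the strip; compare \cite{F89,Z}. What we need here is that positive recurrence makes $t=1$ admissible.

\begin{theorem}\label{thm:stat}
Assume (H1)--(H3), and suppose that the walk is light-tailed with $(E_x,E_y)\neq(0,0)$. The following are equivalent:
\begin{enumerate}
\item[(i)] the walk is positive recurrent;
\item[(ii)] $\min\{E_x,E_y\}<0$, and (D1) and (D2) hold;
\item[(iii)] $(1,\rho)$ is admissible for some $\rho_1,\rho_2>1$.
\end{enumerate}
In that case Theorem~\ref{thm:main} applies at $t=1$, and the stationary distribution $\pi=(\pi_0,\pi_*)$ is the unique solution of
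\begin{equation}\label{stat}
\pi_0=\pi_0\Pi_1,\qquad \pi_*=\pi_0P_{0*}\mathcal G_1,\qquad \sum_{n\in S}\pi(n)=1.
\end{equation}
Moreover, $\pi_*\in\ell^1_\rho$.
\end{theorem}
\begin{proof}
Assume (iii). By Theorem~\ref{thm:main}, each row of $P_{0*}\mathcal G_1$ lies in $\ell^1_\rho$. The mean return time to the finite set $S_0$ is therefore finite from each of its points, which gives (i). The matrix $\Pi_1$ is the transition matrix of the chain observed on $S_0$, so it is stochastic and irreducible. Hence \eqref{stat} has exactly one solution, and this solution satisfies $\pi=\pi P$.

The implications (ii)$\Rightarrow$(iii) and (i)$\Rightarrow$(ii) are proved in Appendix~\ref{app:stat}.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:stat}, a positive recurrent walk is thus solved as follows.
\begin{enumerate}
\item Choose an admissible $\rho$ and construct $(x_0,y_0)$, $\gamma$ and the maps $x(z),y(z)$.
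\item Locate the zeros of $d_1$, $d_2$, $A(x,Y(x))$ and $B(X(y),y)$. Lemma~\ref{lem:index} gives the index.
\item Solve \eqref{cond1}--\eqref{cond2} for each row of $P_{0*}$, always with the same non-singular matrix.
\item Form $\Pi_1$ from \eqref{Pi} and solve \eqref{stat}. The mass outside the corner is $\sum_kg_k(1)+\sum_kh_k(1)+g(1,1)$.
\end{enumerate}

\section{Application: An adaptive ALOHA-type network with batch arrivals}\label{sec:appl}
Two users share a slotted collision channel. In state $n$, user $k$ transmits with probability $a_k(n)$, which is zero when its queue is empty. A packet leaves if exactly one user transmits. The numbers of packets that arrive during the slot have joint generating function $D_n(x,y)$, and are independent of the transmissions given $n$. Assume that $a_k(n)$ and $D_n$ depend on $n$ only through $(\min\{n_1,N_1\},\min\{n_2,N_2\})$, and that the chain is irreducible.

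Dropping the argument $n$ in the interior and writing $\bar a_k=1-a_k$, we have
\[
\Psi(x,y)=tD(x,y)\bigl[(1-a_1\bar a_2-\bar a_1a_2)xy+a_1\bar a_2\,y+\bar a_1a_2\,x\bigr].
\]
Conditions (H1) and (H2) hold, and so does (H3) if $0<a_1,a_2<1$ and $D(0,0)>0$. Corollary~\ref{cor:time} then gives the time-dependent queue lengths for arbitrary, possibly correlated, batches. Suppose also that the batches have exponential moments and that the interior arrival rates differ from the pair $(a_1\bar a_2,\bar a_1a_2)$. Then Theorem~\ref{thm:stat} decides stability and gives the stationary distribution of every stable network.

\section{An example}\label{sec:ex}
The choice of centre matters even for small steps and negative drift. Take $t=1$, $p_{-1,0}=p$ and $p_{-1,-1}=1-p$, with $0<p<1$. Then $R=(x-p)y-(1-p)$.

The uncentred set $\{R=0,\ |x|=|y|\}$ projects onto the Cassini curve $|x|\,|x-p|=1-p$. This curve has a double point when $p=2\sqrt2-2$. For larger $p$ it consists of two ovals, and the oval through $x=1$ does not surround the origin.

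Lemma~\ref{lem:centre} gives $(x_0,y_0)=(p,0)$. For every $p$ the contours $\mathcal S_1,\mathcal S_2$ are then circles, and one may take $x(z)=p+z$ and $y(z)=(1-p)/z$.

\section{Conclusion}
Under (H1)--(H3), a partially homogeneous walk with arbitrary upward jumps is determined by a scalar Riemann problem of known index and by non-singular finite linear systems. At zero drift, or without exponential moments, we obtain the stationary distribution only as a limit in $t$. As in \cite{CB,D18}, the conformal maps are in general not available in closed form. Longer downward jumps beyond the thresholds are not covered.

\appendix
\section{Proofs for the kernel analysis}
\subsection{Proof of Lemma~\ref{lem:centre}}\label{app:centre}
Choose $\rho_k'<\rho_k$ with $\phi(\rho_1',\rho_2')<1$. By (H3), $\phi\to\infty$ as $xy\to0$ in $(0,\rho_1']\times(0,\rho_2']$. So for $\varepsilon>0$ the function $\phi+\varepsilon(x+y)$ attains its minimum over this rectangle at some point $(a,b)$. At this point $\phi_x\le-\varepsilon$ and $\phi_y\le-\varepsilon$. For small $\varepsilon$ we also have $\phi(a,b)<1$.

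For any pair as in \eqref{ab} we have $a\Psi_x(a,b)<\Psi(a,b)<ab$, and similarly in $y$. Thus
\begin{equation}\label{der}
\Psi_y(a,b)<a,\qquad \Psi_x(a,b)<b.
\end{equation}
The map $(\Psi_y,\Psi_x)$ is monotone on $[0,a]\times[0,b]$. By \eqref{der}, its iterates from the origin increase to a fixed point with $x_0<a$ and $y_0<b$. A fixed point is a critical point of $R$.

If $x_0y_0=0$, then $R(x_0,y_0)=-\Psi(x_0,y_0)$. When exactly one coordinate is positive, this is negative by the first two parts of (H3). When both vanish, the fixed point equations give $p_{-1,0}=p_{0,-1}=0$, and the third part of (H3) gives $\Psi(0,0)>0$.

If $x_0y_0>0$, then $x\phi_x=y\phi_y=R/(xy)$ at $(x_0,y_0)$. The function $\phi$ is convex in $(\log x,\log y)$. Along the logarithmic segment from $(x_0,y_0)$ to $(a,b)$, its derivative is negative at the end by \eqref{ab}, and hence also at the start. This gives $R(x_0,y_0)<0$. \qed

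\subsection{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}
\emph{Two estimates.} Put $\alpha=a-x_0$, $\beta=b-y_0$ and $\mathbb P=\{|x|\le a,\ |y|\le b\}$. The convex set $\mathbb P$ contains $\{|u|\le1,\ |v|\le1\}$. Since $(x_0,y_0)$ is critical,
\[
R=\alpha\beta\,[uv-c-H(u,v)],
\]
where $c>0$ and $\alpha\beta H$ is $\Psi$ minus its first-order Taylor polynomial at $(x_0,y_0)$. Put $\bar H=H(1,1)\ge0$. As $R(a,b)>0$, we have $c+\bar H<1$.

Let $w=\max\{|u|,|v|\}$. We claim that there is $\kappa<1$ such that, on all of $\mathbb P$,
\begin{equation}\label{est}
|H|\le\bar Hw^2,\qquad |H_u|\le\kappa w,\qquad |H_v|\le\kappa w.
\end{equation}
Divided differences give
\[
\alpha\beta H=(x-x_0)^2H_1(x)+(x-x_0)(y-y_0)H_2(x,y)+(y-y_0)^2H_3(y).
\]
The $H_k$ are power series with non-negative coefficients, because $\Psi$ has such coefficients and $x_0,y_0\ge0$. Bounding them by their values at $(a,b)$ gives the first estimate.

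Next, $|x^k-x_0^k|\le|u|(a^k-x_0^k)$ on $\mathbb P$, and similarly in $y$. Therefore
\[
|x^ky^l-x_0^ky_0^l|\le w\,(a^kb^l-x_0^ky_0^l).
\]
Summing over the monomials of $\Psi_y$ yields
\[
|H_v|=\frac{|\Psi_y(x,y)-x_0|}{\alpha}\le w\,\frac{\Psi_y(a,b)-x_0}{a-x_0}.
\]
The last fraction is less than one by \eqref{der}. The bound on $H_u$ is symmetric, and \eqref{est} follows.

\medskip
\emph{Part 1.} Let $\Sigma$ be the zero set of $R$ in $\mathbb P$. At a point of $\Sigma$ with $|u|=|v|=w$, the first estimate gives $(1-\bar H)w^2\le c$. Hence $w<1$, and $w>0$ because $c\ne0$. In particular, $\gamma=\Sigma\cap\{|u|=|v|\}$.

Write such a point as $(u,v)=(\omega s,\omega/s)$ with $|s|=1$. The pair $(\omega,s)$ is determined up to a common sign. The kernel equation becomes $\omega=\pm\Lambda(\omega,s)$, where
\[
\Lambda(\omega,s)=\Bigl(\frac{c}{1-\omega^{-2}H(\omega s,\omega/s)}\Bigr)^{1/2}
\]
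with the principal square root. The function $\Lambda$ is holomorphic near $\{|\omega|\le1,\ |s|=1\}$. On this set it has positive real part and modulus at most $(c/(1-\bar H))^{1/2}<1$.

By Rouch\'e's theorem, $\omega=\Lambda(\omega,s)$ has exactly one root $\omega(s)$ in the unit disc. This root is simple, and hence analytic in $s$. Since $\Lambda(-\omega,-s)=\Lambda(\omega,s)$, exactly one of the two representations of a point of $\gamma$ satisfies $\omega=\Lambda(\omega,s)$. Thus
\[
s\mapsto(u,v)=(\omega(s)s,\ \omega(s)/s)
\]
is a bijection of the unit circle onto $\gamma$. It is an immersion because $u/v=s^2$.

Now consider $\Sigma_1=\Sigma\cap\{|v|\le|u|\}$. On this set $u\ne0$, and \eqref{est} gives $|u-H_v|\ge(1-\kappa)|u|>0$. So $R_y\ne0$, and $x$ is a local coordinate on the kernel curve. If $(u,v)$ and $(u,v')$ both lie in $\Sigma_1$, integration along the segment between them gives
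\[
|u|\,|v-v'|=|H(u,v)-H(u,v')|\le\kappa|u|\,|v-v'|,
\]
so $v=v'$. Hence $x$ is injective on $\Sigma_1$. The same holds for $y$ on the mirror set $\Sigma_2$.

It follows that both projections of $\gamma$ are analytic Jordan curves. As $\operatorname{Re}\omega(s)>0$, they wind $+1$ times around $x_0$ and $-1$ times around $y_0$, respectively. They lie in $|x|<a$ and $|y|<b$ because $w<1$.

\medskip
\emph{Part 2.} For $0\le\theta\le1$ put $a_\theta=a^{1-\theta}\rho_1^\theta$ and $b_\theta=b^{1-\theta}\rho_2^\theta$. By convexity, $\vartheta:=\max_\theta\phi(a_\theta,b_\theta)<1$. By Rouch\'e's theorem, for $|x|=a_\theta$ the function $R(x,\cdot)$ has exactly one zero $Y(x)$ in $|y|\le b_\theta$, and this zero is simple. From $xY=\Psi(x,Y)$ we get
\begin{equation}\label{drop}
|Y(x)|\le\vartheta b_\theta,\qquad |x|=a_\theta.
\end{equation}
This defines $Y$ continuously on $a\le|x|\le\rho_1$.

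On $|x|=a$ we have $|u|\ge1$, so $|v|\ne|u|$ at $(x,Y(x))$. At $x=a$ we have $u=1$, and Rouch\'e's theorem with $c+\bar H<1$ gives $|v|<1$. By continuity, $|v|<|u|$ along the whole circle. By the mirror argument, no point of $\Sigma_1$ has $|y|=b$.

Let $\mathcal O$ be the $x$-projection of $\Sigma_1\setminus\gamma$. By the implicit function theorem it is relatively open in $\{|x|\le a\}$. It is disjoint from $\mathcal S_1$ by injectivity, and $\mathcal O\cup\mathcal S_1$ is compact. So $\mathcal O$ is a union of components of $\{|x|\le a\}\setminus\mathcal S_1$. It contains $a$ but not $x_0$, and therefore it is the outer component.

Thus $\Sigma_1$ is the graph of a continuous function on $\{|x|\le a\}\setminus\mathcal S_1^+$. This function agrees with $Y$ on $|x|=a$ and completes its definition. All the zeros involved are simple, which gives the holomorphy.

Finally, put $Y_0=0$ and $Y_{m+1}=\Psi(x,Y_m)/x$. These Laurent series have non-negative coefficients, which increase with $m$, and $Y_m(\rho_1)\uparrow\eta_2$. On $|x|=\rho_1$ their limit is a zero of $R(x,\cdot)$ of modulus at most $\eta_2$. It therefore equals $Y$.

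\medskip
\emph{Part 3.} By \eqref{drop} and its mirror image, each step of an orbit lowers $\theta$ by a fixed amount until the orbit reaches $|x|\le a$ or $|y|\le b$. From then on, each step uses a point of $\Sigma_1$ or $\Sigma_2$.

If $x$ is outside $\mathcal S_1$ and sufficiently close to it, then $Y(x)\in\mathcal S_2^+$, by conformality and the orientations in Part~1. The orbit then stops. For the remaining $x\in\mathcal O$, compactness gives $|u|-|v|\ge\delta>0$ at $(x,Y(x))$. The same holds for $X$. So each further step either ends the orbit or lowers the centred modulus of the current term by $\delta$. The number of steps is therefore bounded.

\medskip
\emph{Part 4.} By (A3), $A(x,Y(x))\neq0$ on $|x|=\rho_1$. Hence $A$ does not vanish identically on $\gamma$, and so $A(X(y),y)\not\equiv0$ as well. Since $\Sigma=\Sigma_1\cup\Sigma_2$, it follows that $A$ has finitely many zeros on $\Sigma$. The same is true of $B$.

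Decrease $a$ slightly. This preserves \eqref{ab} and the centre, and the new curve lies in the old set $\Sigma$. Different values of $a$ give disjoint curves, because $|x-x_0|/|y-y_0|=\alpha/\beta$ on $\gamma$. All but finitely many of these curves therefore avoid the zeros of $AB$. \qed

\section{Proofs for the case $t=1$}\label{app:stat}
\subsection{Proof that (ii) implies (iii)}
Choose $\theta_1,\theta_2>0$ with $\theta_1E_x+\theta_2E_y<0$, and put $\rho_k=e^{\varepsilon\theta_k}$. For small $\varepsilon>0$, (A1) and (A2) hold. With $\lambda$ as in (D1), we also have $\phi(\rho_1,\rho_1^\lambda)<1$, so $\eta_2<\rho_1^\lambda$.

Consider the irreducible diagonal blocks of $\mathbf K_1(\rho_1,\rho_1^\lambda)/\rho_1$. For a closed class, the Perron root is
\[
1+\varepsilon\theta_1(M_x+\lambda M_y)+o(\varepsilon),
\]
which is less than one for small $\varepsilon>0$. For any other class it is less than one already at $\varepsilon=0$. By monotonicity, $\spr\mathbf K_1(\rho_1,\eta_2)<\rho_1$. The second half of (A3) follows from (D2) in the same way. \qed

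\subsection{Proof that (i) implies (ii)}
Under (i), the hitting time of $S_0$ has finite mean from every state.

\medskip
\emph{The interior drift.} Suppose that $\min\{E_x,E_y\}\ge0$, say with $E_x>0$. Start at $(N_1+\ell,N_2)$. Let $(Z_m,Z_m')$ be the partial sums of independent interior steps, and let $\tau$ be the exit time from $S_3$. Wald's identity gives $\mathbb E(Z_\tau'+1)\ge1$. Also $Z_\tau'+1=0$ unless $Z_\tau<-\ell$. Hence
\[
1\le\sum_{m\ge1}\mathbb E\bigl[|Z_m'+1|;\,Z_m<-\ell\bigr].
\]
For small $\delta>0$ we have $\mathbb Ee^{-\delta Z_1}<1$, and $\Pr(Z_m<-\ell)\le e^{-\delta\ell}(\mathbb Ee^{-\delta Z_1})^m$. By the Cauchy--Schwarz inequality the sum tends to zero as $\ell\to\infty$, a contradiction.

\medskip
\emph{The strips.} Suppose that (D1) fails. We select a closed class $\mathcal C$ and a number $\lambda$ with $M_x+\lambda M_y\ge0$.

If some class has $M_y=0$ and $M_x\ge0$, take this class and $\lambda=0$. While $n_1\ge N_1$, the walk cannot leave the rows in $\mathcal C$.

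Otherwise, every class satisfies its inequality in (D1) for all sufficiently negative $\lambda$. As $\min\{E_x,E_y\}<0$, the failure of (D1) then forces $E_y<0$. Put $\lambda=-E_x/E_y$. Some class has $M_x+\lambda M_y\ge0$, since otherwise a slightly larger value would satisfy (D1). This class has $M_y>0$, so it contains $N_2-1$.

In either case, solving the Poisson equation for the finite chain on $\mathcal C$ gives a function $\varphi$ such that
\[
V(n)=n_1+\lambda(n_2-N_2+1)^++\varphi(\min\{n_2,N_2-1\})
\]
has mean increment $M_x+\lambda M_y$ on the rows of $S_1$ in $\mathcal C$. In the second case its mean increment on $S_3$ is $E_x+\lambda E_y=0$.

Start in a row of $\mathcal C$, and let $\tau$ now be the first time that $n_1<N_1$. Then $\mathbb E\tau<\infty$, and $V(\mathbf Q_{m\wedge\tau})$ is a submartingale whose increments have bounded conditional absolute mean. So $V(\mathbf Q_0)\le\mathbb EV(\mathbf Q_\tau)$. If $\lambda\le0$, the right side is bounded above independently of the starting point. This is a contradiction.

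\medskip
\emph{The case $\lambda>0$.} Extend the transition rule of $S_1\cup S_3$ to $\mathbb Z\times\mathbb Z_+$, and start at $(N_1+2\ell,N_2-1)$. Returns to height $N_2-1$ cut the path into independent, identically distributed cycles, of lengths $T_k$ and horizontal displacements $\Delta_k$. These variables have all moments, since $E_y<0$ and the walk is light-tailed.

Optional stopping for $V$ gives $\mathbb E\Delta\ge0$. If $\mathbb E\Delta=0$, then $V$ is a martingale and $\mathbb E\Delta^2$ is the expected sum of its squared increments over a cycle. This is positive, because with positive probability a cycle contains an interior step with $i+j<0$, for which $i+\lambda j<0$.

Put $W_k=\ell+\Delta_1+\dots+\Delta_k$, and let $K$ be the first $k\ge1$ such that $W_k\le0$ or $T_k>W_{k-1}+\ell$. By (H2), the first $K-1$ cycles stay in $n_1\ge N_1$. Hence $\mathbb EK\le\mathbb E\tau<\infty$.

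If $\mathbb E\Delta>0$, the strong law of large numbers gives $\Pr(K=\infty)>0$ for large $\ell$, a contradiction.

If $\mathbb E\Delta=0$, we use the following standard bound \cite[\S\S18--19]{S}. A centred, non-degenerate integer walk of finite variance visits $w\ge1$ on average at most $c_0w$ times before it enters $(-\infty,0]$, uniformly in the starting point. On the event $W_K>0$ we have $T_K>W_{K-1}+\ell$, and so $W_K\le T_K+|\Delta_K|$. Wald's identity now gives
\[
\ell=\mathbb EW_K\le c_0\sum_{w\ge1}w\,\mathbb E\bigl[T+|\Delta|;\,T>w+\ell\bigr]
\le c_0\,\mathbb E\bigl[(T+|\Delta|)T^2;\,T>\ell\bigr].
\]
The right side tends to zero as $\ell\to\infty$, again a contradiction.

This proves (D1), and (D2) follows by symmetry. \qed

\begin{thebibliography}{99}
\bibitem{C92} J.W. Cohen, \emph{Analysis of Random Walks}, IOS Press, 1992.
\bibitem{CB} J.W. Cohen and O.J. Boxma, \emph{Boundary Value Problems in Queueing System Analysis}, North-Holland, 1983.
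\bibitem{CMW} C. da Costa, M. Menshikov and A. Wade, Passage-times for partially-homogeneous reflected random walks on the quadrant, \emph{Electron. J. Probab.} 30 (2025), no. 55.
\bibitem{D18} I. Dimitriou, On the analysis of partially homogeneous nearest-neighbour random walks in the quarter plane, arXiv:1807.09614.
\bibitem{D21} I. Dimitriou, On partially homogeneous nearest-neighbour random walks in the quarter plane and their application in the analysis of two-dimensional queues with limited state-dependency, \emph{Queueing Systems} 98 (2021); arXiv:2012.06828.
\bibitem{F89} G. Fayolle, On random walks arising in queueing systems: ergodicity and transience via quadratic forms as Lyapounov functions, Part I, \emph{Queueing Systems} 5 (1989).
\bibitem{FI} G. Fayolle and R. Iasnogorodski, Two coupled processors: the reduction to a Riemann--Hilbert problem, \emph{Z. Wahrsch. Verw. Gebiete} 47 (1979).
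\bibitem{FIM} G. Fayolle, R. Iasnogorodski and V. Malyshev, \emph{Random Walks in the Quarter Plane}, 2nd ed., Springer, 2017.
\bibitem{FKM} G. Fayolle, P.J.B. King and I. Mitrani, The solution of certain two-dimensional Markov models, \emph{Adv. Appl. Probab.} 14 (1982).
\bibitem{FR} G. Fayolle and K. Raschel, About a possible analytic approach for walks in the quarter plane with arbitrary big jumps, arXiv:1406.7469.
\bibitem{G} F.D. Gakhov, \emph{Boundary Value Problems}, Pergamon Press, 1966.
\bibitem{H} V.H. Hoang, Discrete harmonic functions for non-symmetric Laplace operators in the quarter plane, arXiv:2201.09985.
\bibitem{HRT} V.H. Hoang, K. Raschel and P. Tarrago, Constructing discrete harmonic functions in wedges, arXiv:2012.08947.
\bibitem{N} M.F. Neuts, \emph{Structured Stochastic Matrices of M/G/1 Type and Their Applications}, Marcel Dekker, 1989.
\bibitem{S} F. Spitzer, \emph{Principles of Random Walk}, 2nd ed., Springer, 1976.
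\bibitem{Z} S. Zachary, On two-dimensional Markov chains in the positive quadrant with partial spatial homogeneity, \emph{Markov Process. Related Fields} 1 (1995).
\end{thebibliography}
\end{document}
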